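\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\bx}{box}

\begin{document}

\title[Irreducible localisation for the second-order Beckmann problem]{Irreducible localisation for the second-order Beckmann problem: arbitrary marginals and polar sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
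\keywords{second-order Beckmann problem; bimartingale couplings; irreducible convex paving; polar sets}
\subjclass[2020]{49Q22, 28A50, 60G42, 52A20}

\begin{abstract}
We localise the three-marginal transport problem of Bo\l{}botowski and Bouchitt\'e for every pair of probability measures on $\R^n$ with finite second moments and common barycentre. The space is partitioned canonically into cells, each an orthogonal product of two relatively open convex sets. An optimal plan can pass from one cell to another only by lowering an integer index, and only through the singular part of its third marginal.

A single number therefore decides whether all optimal plans are mixtures of bimartingale couplings on the cells. It vanishes if one optimal plan has absolutely continuous third marginal. This extends the localisation theorem of Ciosmak, which requires three absolutely continuous marginals, and replaces its partition by the finest one.

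We also characterise the sets that are null for all optimal plans: in every dimension when that number vanishes, and for arbitrary marginals in the plane.
\end{abstract}

\maketitle

\section{Introduction}

This paper constructs the finest localisation of the transport problem dual to the Hessian-constrained Kantorovich--Rubinstein problem \cite{BB}. Ciosmak \cite{C} showed that its optimal plans are mixtures of bimartingale couplings on convex sets, provided that some optimal plan has three absolutely continuous marginals. His partition may depend on the choice of a dual optimiser and is in general not the finest one. He asked for a description of the polar sets, that is, of the sets that no optimal plan charges.

We construct a partition for arbitrary marginals. It depends on the marginals only, and it leaves no hidden constraint inside a cell. We determine exactly when the problem splits into independent problems on the cells, and otherwise we bound the mass that passes between them.

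The argument proceeds in three steps. We first rewrite the whole problem as a single bimartingale problem in $\R^{2n}$. We then prove an exchange lemma for bimartingale couplings, and obtain the cells as the maximal boxes on which mass can be exchanged. Finally, a volume estimate shows that the absolutely continuous part of a third marginal never joins two different cells.

\subsection{Kantorovich--Rubinstein duality for the Hessian}

\subsubsection{Primal and dual problems}

Let $\mu,\nu\in\mathcal P_2(\R^n)$ have common barycentre. Let $\Sigma(\mu,\nu)$ consist of the laws of integrable triples $(X,Y,Z)$ with
\[
X\sim\mu,\qquad Y\sim\nu,\qquad \E(Z\mid X)=X,\qquad \E(Z\mid Y)=Y.
\]
An \emph{optimal plan} is a minimiser in
\[
\mathcal J(\mu,\nu)=\inf\Big\{\int\tfrac12\big(\norm{z-x}^2+\norm{z-y}^2\big)\,d\sigma(x,y,z)\;\Big|\;\sigma\in\Sigma(\mu,\nu)\Big\}.
\]
We write $\mathrm P_i\sigma$ and $\mathrm P_{ij}\sigma$ for marginals, and call $\mathrm P_{12}\sigma$ an \emph{optimal coupling} if $\sigma$ is an optimal plan. An \emph{optimal potential} maximises $\int u\,d(\nu-\mu)$ among functions with $1$-Lipschitz derivative.

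By \cite[Theorem 1.1]{BB}, both extrema are attained and they coincide. Moreover, an admissible plan $\sigma$ and an admissible function $u$ are both optimal if and only if
\begin{equation}\label{eq:contact}
u(y)+Du(y)(z-y)-u(x)-Du(x)(z-x)=\tfrac12\big(\norm{z-x}^2+\norm{z-y}^2\big)
\end{equation}
holds $\sigma$-almost everywhere. Each optimal plan yields a solution of the second-order Beckmann problem, that is, a symmetric-matrix-valued measure of least mass with double divergence $\nu-\mu$. For $n=2$ this solution is an optimal grillage.

\subsubsection{Bimartingale couplings and leaf decompositions}

Let $V_1\perp V_2$ be subspaces and let $\mu,\nu$ be concentrated on a translate of $V_1\oplus V_2$. Following \cite{C}, a coupling $\pi\in\Gamma(\mu,\nu)$ is a \emph{bimartingale coupling}, written $\pi\in\Gamma_{bm}(\mu,\nu,V_1,V_2)$, if $(X,Y)\sim\pi$ satisfies
\[
\E\big(P_{V_1}(Y-X)\mid X\big)=0,\qquad \E\big(P_{V_2}(Y-X)\mid Y\big)=0.
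\]
Here $P_V$ is the orthogonal projection onto $V$. By \cite[Section 3.3]{C}, such a coupling exists if and only if $\mu,\nu$ are in \emph{convex-concave order}: $\int f\,d\mu\le\int f\,d\nu$ for all $f$ of at most quadratic growth that are convex along $V_1$ and concave along $V_2$. The optimal couplings are then exactly the bimartingale couplings.

The main theorem of \cite{C} assumes that $\mu$, $\nu$ and the third marginal of some optimal plan are absolutely continuous. It starts from the leaves of $Du$, the maximal sets on which $Du$ is isometric, and refines them into closed convex sets. On each of these the conditional measures are in convex-concave order and have a non-degenerate difference of covariances. The optimal plans are the mixtures of bimartingale couplings of the conditional measures. If only $\mu$ and $\nu$ are absolutely continuous, \cite[Theorem 5.1]{C} describes the optimal plans by means of pairs of neighbouring leaves.

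\subsection{Irreducible localisation}

\subsubsection{Cells}

A \emph{cell} is a set $S=A+B$, where $A,B\subset\R^n$ are non-empty relatively open convex sets whose tangent spaces $V(S)_1$, $V(S)_2$ are orthogonal. The two spaces are part of the data. The \emph{index} of the cell is
\[
\ind S=\dim V(S)_1-\dim V(S)_2.
\]
Given a partition of $\R^n$ into cells, let $S(x)$ be the cell containing $x$. The partition is \emph{Borel} if $\overline{S(x)}$ and the two spaces are Borel functions of $x$. The two slices through $x$ are
\[
I(x)=S(x)\cap\big(x+V(S(x))_1\big),\qquad J(x)=S(x)\cap\big(x+V(S(x))_2\big).
\]
We also put
\[
D=\{(x,y)\mid S(x)=S(y)\},\qquad \Delta=\int_{\R^n}\ind S(x)\,d(\mu-\nu)(x).
\]

\subsubsection{Characterisation of optimal plans}

We write $\rho^{\mathrm s}$ for the part of a measure $\rho$ that is singular with respect to the Lebesgue measure $\lambda$.

\begin{theorem}\label{thm:main}
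Let $\mu,\nu\in\mathcal P_2(\R^n)$ have common barycentre. There is a Borel partition of $\R^n$ into cells with the following properties.
\begin{enumerate}[label=(\roman*)]
\item\label{m:char} A plan $\sigma\in\Sigma(\mu,\nu)$ is optimal if and only if $z\in\overline{I(x)}\cap\overline{J(y)}$ for $\sigma$-almost every $(x,y,z)$.
\item\label{m:fill} For some optimal plan $\sigma^*$, the closed convex hulls of the supports of the conditional laws of $z$ given $x$, and of $z$ given $y$, are almost surely $\overline{I(x)}$ and $\overline{J(y)}$.
\item\label{m:index} For every optimal $\sigma$ and $\sigma$-almost every $(x,y,z)$, either
\[
S(x)=S(y)\quad\text{and}\quad z=x+P_{V(S(x))_1}(y-x)\in I(x)\cap J(y),
\]
or $\ind S(x)>\ind S(y)$.
\item\label{m:sing} For every optimal plan, the third marginal of its restriction to $D^c\times\R^n$ is singular. Any two optimal plans $\sigma,\sigma_0$ satisfy
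\begin{equation}\label{eq:bound}
\sigma(D^c\times\R^n)\le\Delta\le 2n\,(\mathrm P_3\sigma_0)^{\mathrm s}(\R^n).
\end{equation}
\item\label{m:finest} Let $T$ be a Borel map from $\R^n$ to closed convex sets such that every optimal plan is concentrated on $\{z\in T(x)=T(y)\}$. Then $S(x)\subset T(x)$ for $(\mu+\nu)$-almost every $x$.
\end{enumerate}
The partition is constructed from an optimal potential $u$, and each cell lies in a leaf of $Du$. Up to a $(\mu+\nu)$-null set it does not depend on $u$.
\end{theorem}

We call it the \emph{irreducible partition}. From now on $S$, $D$ and $\Delta$ refer to it. The constant $2n$ in \eqref{eq:bound} is optimal for every $n$; see Example \ref{ex:sharp}.

\subsubsection{Complete decomposition}

Below, $\norm{\cdot}_1$ is the Schatten $1$-norm.

\begin{theorem}\label{thm:decomp}
Let $\mu,\nu\in\mathcal P_2(\R^n)$ have common barycentre. The following are equivalent:
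\begin{enumerate}[label=(\alph*)]
\item $\Delta=0$;
\item $S_\#\mu=S_\#\nu$;
\item every optimal coupling is concentrated on $D$.
\end{enumerate}
They hold if some optimal plan has absolutely continuous third marginal.

Suppose that they hold. Put $\theta=S_\#\mu$, and let $\mu_S,\nu_S$ be the conditional measures on the cells. Then:
\begin{enumerate}[label=(\roman*)]
\item the optimal plans are exactly the measures
\[
\int (R_S)_\#\pi_S\,d\theta(S),\qquad R_S(x,y)=\big(x,y,x+P_{V(S)_1}(y-x)\big),
\]
where $S\mapsto\pi_S$ is Borel and $\pi_S\in\Gamma_{bm}(\mu_S,\nu_S,V(S)_1,V(S)_2)$ for $\theta$-almost every $S$; in particular, $\mu_S,\nu_S$ have common barycentre and are in convex-concave order;
\item for $\theta$-almost every $S$, the spaces $V(S)_1$ and $V(S)_2$ are the sums of the positive and of the negative eigenspaces of $C_S=\int xx^*\,d(\nu_S-\mu_S)(x)$, and
\[
\mathcal J(\mu,\nu)=\frac12\int\norm{C_S}_1\,d\theta(S);
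\]
\item the family in (i) can be chosen so that $\mu_S\otimes\nu_S\ll\pi_S$ for $\theta$-almost every $S$.
\end{enumerate}
\end{theorem}

Assertions (i) and (ii) are the conclusions of \cite[Theorem 1.1]{C}, with disjoint relatively open cells in place of closed sets that are disjoint up to a null set. Nothing is assumed about the regularity of $\mu$ and $\nu$. Assertion (iii) says that the conditional problems are irreducible: no further measurable subdivision, convex or not, is respected by all optimal plans.

\subsubsection{Polar sets}

An optimal plan is determined by its coupling, so it suffices to consider sets of pairs. A Borel set $N\subset(\R^n)^2$ is \emph{polar} if it is null for every optimal coupling. It is \emph{trivial} if
\[
N\subset(N_1\times\R^n)\cup(\R^n\times N_2)\quad\text{with}\quad\mu(N_1)=\nu(N_2)=0.
\]
For a measure $\gamma$ on $(\R^n)^2$, let $\gamma^\flat$ be the image of its restriction to $D^c$ under $(x,y)\mapsto(S(x),S(y))$. This is the flow of $\gamma$ between distinct cells.

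\begin{theorem}\label{thm:polar}
Let $\mu,\nu\in\mathcal P_2(\R^n)$ have common barycentre.
\begin{enumerate}[label=(\roman*)]
\item Let $\gamma$ be a finite measure on $(\R^n)^2$ with $\mathrm P_1\gamma\ll\mu$ and $\mathrm P_2\gamma\ll\nu$. Then $\gamma$ is absolutely continuous with respect to some optimal coupling if and only if $\gamma^\flat\ll\pi^\flat$ for some optimal coupling $\pi$. In particular, a Borel subset of $D$ is polar if and only if it is trivial.
\item If $\Delta=0$, a Borel set $N$ is polar if and only if $N\cap D$ is trivial.
\item Suppose that $n\le2$, or more generally that only countably many cells have dimension at least two. Then there is a Borel set $\Xi\supset D$ such that a Borel set $N$ is polar if and only if $N\cap\Xi$ is trivial.
\end{enumerate}
\end{theorem}

The set $\Xi$ is given in \eqref{eq:xi} in terms of the cells and one optimal coupling. For measures in convex-concave order, the theorem answers \cite[Question 1.2]{C} in the plane, and in every dimension if some optimal plan has absolutely continuous third marginal. The planar case covers all optimal plans of the grillage problem, including those for point and line loads.

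\subsection{Further research}

If neither (ii) nor (iii) of Theorem \ref{thm:polar} applies, we only reduce the question of polar sets to the flows between cells. We do not characterise those flows. They can be non-zero even for absolutely continuous measures in convex-concave order; see Example \ref{ex:cc}. We also do not study the regularity of the conditional measures.

\subsection{Literature}

The irreducible decomposition of martingale couplings is due to Beiglb\"ock and Juillet \cite{BJ} on the line, where the polar sets were found in \cite{BNT}. In higher dimensions convex pavings were constructed in \cite{GKL}, \cite{DT} and \cite{OS}, and polar sets were studied in \cite{DT} and \cite{DM}. For $V_2=\{0\}$, Section \ref{s:partition} gives the paving of De March and Touzi \cite{DT}. We follow them in maximising a size functional and in using Kellerer's theorem to remove exceptional sets.

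The monotonicity of the index is modelled on the dimension count for leaves in \cite[Corollaries 2.10 and 2.20]{C}, and the product shape of leaves appears in \cite[Corollary 2.5]{C}. Proposition \ref{pro:lift} restates a characterisation of Bo\l{}botowski \cite[Theorem 1.1]{B} in Minty's coordinates \cite{M}. The contraction of polyhedra in Section \ref{s:boundary} is in the spirit of the cone approximation used by Caravenna and Daneri \cite{CD} for the faces of a convex function.

\subsection{Organisation of the paper}

Section \ref{s:lift} contains preliminaries and the lifting to $\R^{2n}$. Section \ref{s:partition} constructs the partition for bimartingale couplings, and Section \ref{s:boundary} proves the volume estimate. Theorems \ref{thm:main} and \ref{thm:decomp} are proved in Section \ref{s:descr}. Section \ref{s:polar} contains the proof of Theorem \ref{thm:polar} and the examples.

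\section{Preliminaries and lifting}\label{s:lift}

\subsection{Notation and convex sets}

We write $\ri$ for relative interior, and $K(\kappa)$ for the closed convex hull of the support of a measure $\kappa$. The conditional laws of a coupling $\pi$ given its first and its second coordinate are $\pi_x$ and $\pi^y$. For a random point $X$, the notation $X\ll\mu$ means that the law of $X$ is absolutely continuous with respect to $\mu$.

All random objects take values in Polish spaces. We may therefore enlarge the probability space to carry a new object with a prescribed conditional law, and statements asserting the existence of random objects allow this. Relations between random objects are meant almost surely.

\begin{lemma}\label{lem:convex}
In a finite-dimensional space the following hold.
\begin{enumerate}[label=(\alph*)]
\item A point lies in $\ri\conv\{v_1,v_2,\dots\}$ if and only if, for all large $N$, it is a convex combination of $v_1,\dots,v_N$ with strictly positive coefficients.
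\item If relatively open convex sets $A_k$ have a common point, then each of them lies in $\ri\conv\bigcup_kA_k$.
\item The barycentre of $\kappa\in\mathcal P_1$ lies in $\ri K(\kappa)$.
\item If $A,A'$ are relatively open convex sets of equal dimension and $A'\subset\overline A$, then $A'\subset A$.
\end{enumerate}
\end{lemma}

\begin{proof}
The strictly positive combinations form $\ri\conv\{v_1,\dots,v_N\}$. The affine hulls of these sets stabilise, and a relative interior point of the full hull lies inside a simplex of full relative dimension whose vertices are finite combinations. This gives (a).

A point $v$ of a closed convex set $K$ lies in $\ri K$ if and only if every affine function that is non-negative on $K$ and vanishes at $v$ vanishes on $K$. This gives (c). In (b), if such a function vanishes at a point of $A_k$, it vanishes on $A_k$, hence at the common point, hence on every $A_l$. In (d), $A'$ is open in the affine hull of $A$.
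\end{proof}

Non-empty closed convex sets form a Polish space in the Wijsman topology. We identify a relatively open convex set with its closure. A map into this space is Borel if and only if it has a pointwise dense sequence of Borel selections \cite{Beer}. By Lemma \ref{lem:convex}(a), the conditions $p\in\ri K$ and $\ri K\cap\ri K'\neq\emptyset$ are countable Boolean combinations of semialgebraic conditions on such selections, so they are Borel. The dimension of $K$, its tangent space and the map $\kappa\mapsto K(\kappa)$ are Borel as well.

We shall use the following result of Kellerer \cite{Kel}; see \cite[Proposition 2.1]{BGMS}.

\begin{theorem}\label{thm:kellerer}
Let $m_1,m_2$ be Borel probability measures on Polish spaces $E_1,E_2$. A Borel subset of $E_1\times E_2$ is null for every coupling of $m_1,m_2$ if and only if it lies in $(N_1\times E_2)\cup(E_1\times N_2)$ for some Borel sets with $m_1(N_1)=m_2(N_2)=0$.
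\end{theorem}

\subsection{Lifting to a bimartingale problem}

Let $\mu,\nu\in\mathcal P_2(\R^n)$ have common barycentre and fix an optimal potential $u$. The functions $\alpha=\frac14\norm{\cdot}^2+\frac12u$ and $\beta=\frac14\norm{\cdot}^2-\frac12u$ are convex. Put
\[
a=D\alpha,\qquad b=D\beta,\qquad \iota=(a,b),\qquad M=\iota(\R^n),\qquad \zeta(x,y)=a(y)+b(x).
\]
Since $a(x)+b(x)=x$, the map $\iota$ is a bi-Lipschitz bijection onto the closed set $M\subset\R^n\times\R^n$. Its inverse is $s(p,q)=p+q$.

\begin{lemma}\label{lem:product}
If $F\times G\subset M$ is non-empty, then $\overline{\conv}\,F\times\overline{\conv}\,G\subset M$ and $F-F\perp G-G$.
\end{lemma}

\begin{proof}
The section $\{p\mid(p,q)\in M\}$ is a translate of $\{b=q\}$, which is the set of minimisers of $\beta-\langle q,\cdot\rangle$. It is therefore closed and convex. The same holds for the other sections, and the first claim follows.

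As $Du$ is $1$-Lipschitz, $\langle p-p',q-q'\rangle\ge0$ for $(p,q),(p',q')\in M$. In a product we may exchange $q$ and $q'$, so equality holds.
\end{proof}

In the next proposition $\R^{2n}$ is split into its two factors $\R^n$.

\begin{proposition}\label{pro:lift}
Equality \eqref{eq:contact} is equivalent to $\iota(z)=(a(y),b(x))$. A coupling $\pi\in\Gamma(\mu,\nu)$ is optimal if and only if $(\iota,\iota)_\#\pi$ is a bimartingale coupling of $\iota_\#\mu$ and $\iota_\#\nu$. In that case $(a(y),b(x))\in M$ for $\pi$-almost every $(x,y)$, and the corresponding optimal plan is given by $z=\zeta(x,y)$.
\end{proposition}

\begin{proof}
Half the difference between the right and left sides of \eqref{eq:contact} is
\[
\big(\alpha(z)-\alpha(y)-\langle a(y),z-y\rangle\big)+\big(\beta(z)-\beta(x)-\langle b(x),z-x\rangle\big).
\]
Both terms are non-negative, and they vanish exactly when $a(z)=a(y)$ and $b(z)=b(x)$. This proves the first claim. It also shows that $z=\zeta(x,y)$ and $(a(y),b(x))\in M$ under every optimal plan.

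Let $(X,Y)\sim\pi\in\Gamma(\mu,\nu)$ and $Z=\zeta(X,Y)$. Then
\[
Z-X=a(Y)-a(X),\qquad Z-Y=b(X)-b(Y).
\]
So the law of $(X,Y,Z)$ lies in $\Sigma(\mu,\nu)$ if and only if $(\iota X,\iota Y)$ is a bimartingale coupling. By orthogonality of martingale increments, its cost is then $\frac12\int(\norm a^2-\norm b^2)\,d(\nu-\mu)$. This does not depend on $\pi$. One such plan is optimal, so all of them are.
\end{proof}

\section{Irreducible partition for bimartingale couplings}\label{s:partition}

In this section $E=V_1\times V_2$ is a product of two Euclidean spaces, with points $x=(x_1,x_2)$. The measures $\mu,\nu\in\mathcal P_1(E)$ are arbitrary, subject to $\Gamma_{bm}=\Gamma_{bm}(\mu,\nu,V_1,V_2)\ne\emptyset$.

\subsection{Grids and the exchange lemma}

\begin{definition}
A pair $(X,Y)$ of random points of $E$ is \emph{attainable} if $(X,Y)\ll\pi$ for some $\pi\in\Gamma_{bm}$. A \emph{grid} $\G$ consists of two sequences of random points, the \emph{rows} $X^i$ and the \emph{columns} $Y^j$, such that every pair $(X^i,Y^j)$ is attainable. Its \emph{box} is the random set
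\[
\bx\G=\ri\conv\{Y^j_1\mid j\ge1\}\times\ri\conv\{X^i_2\mid i\ge1\}\subset E.
\]
The \emph{union} of countably many grids is obtained by pooling their rows and pooling their columns.
\end{definition}

Repetitions are allowed, so an attainable pair $(X,Y)$ is a grid with box $\{(Y_1,X_2)\}$. Since $\Gamma_{bm}$ is closed under countable convex combinations, one $\pi$ serves for countably many attainable pairs. Being a grid is a property of the joint law. It is preserved by countable mixtures and by absolutely continuous changes of that law.

\begin{lemma}[Exchange]\label{lem:exchange}
If the boxes of countably many grids almost surely have a common point, then their union is a grid. Its box contains all their boxes.
\end{lemma}

\begin{proof}
The second claim follows from Lemma \ref{lem:convex}(b). For the first it suffices to treat two grids, with rows $X^i,\hat X^i$ and columns $Y^j,\hat Y^j$. Choose $\pi\in\Gamma_{bm}$ with respect to which $(X^i,Y^j)$ and $(\hat X^i,\hat Y^j)$ have finite densities $h_{ij}$ and $\hat h_{ij}$, for all $i,j$.

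Let $G_N$ be the event that there are strictly positive probability vectors $r,\hat r,t,\hat t\in\R^N$ with
\begin{equation}\label{eq:means}
\sum_{i\le N}r_iX^i_2=\sum_{i\le N}\hat r_i\hat X^i_2,\qquad
\sum_{j\le N}t_jY^j_1=\sum_{j\le N}\hat t_j\hat Y^j_1.
\end{equation}
By Lemma \ref{lem:convex}(a), almost surely $G_N$ occurs for all large $N$. Fix $N$, and choose the vectors measurably on $G_N$, by \cite[Theorem 18.1]{Kec}. Define the random probability measures
\[
\xi=\sum r_i\delta_{X^i},\quad \hat\xi=\sum\hat r_i\delta_{\hat X^i},\quad
\eta=\sum t_j\delta_{Y^j},\quad \hat\eta=\sum\hat t_j\delta_{\hat Y^j}
\]
and the weight
\[
w=\frac{\mathbf 1_{G_N}}{2N^2}\Big(1+\sum_{i,j\le N}\big(h_{ij}(X^i,Y^j)+\hat h_{ij}(\hat X^i,\hat Y^j)\big)\Big)^{-1}.
\]
Put
\[
\pi^-=\E\big[w(\xi\otimes\eta+\hat\xi\otimes\hat\eta)\big],\qquad
\pi^+=\E\big[w(\xi\otimes\hat\eta+\hat\xi\otimes\eta)\big].
\]
For $i,j\le N$ we have $\E[w\delta_{(X^i,Y^j)}]\le\pi/(2N^2)$, and likewise for the second grid. Hence $\pi^-\le\pi$.

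The measures $\pi^+$ and $\pi^-$ have the same marginals, so both have finite first moments. By \eqref{eq:means}, they give the same integral to $g(x)y_1$ and to $g(y)x_2$ for every bounded Borel $g$. Therefore
\[
\pi_N=\pi-\pi^-+\pi^+\in\Gamma_{bm}.
\]
All the weights are positive on $G_N$. So for $i,j\le N$ the laws of $(X^i,\hat Y^j)$ and $(\hat X^i,Y^j)$ on the event $G_N$ are absolutely continuous with respect to $\pi^+\le\pi_N$. Consequently the laws of all these pairs are absolutely continuous with respect to $\sum_N2^{-N}\pi_N\in\Gamma_{bm}$.
\end{proof}

\begin{lemma}\label{lem:star}
Let $(X,Y)$ be attainable. There is a grid with $X$ among its rows and $Y$ among its columns whose box contains $X$. There is also such a grid whose box contains $Y$.
\end{lemma}

\begin{proof}
Let $(X,Y)\ll\pi\in\Gamma_{bm}$, and let $\kappa_x$ be the law of $y_1$ under $\pi_x$. Take $X$ as the only row. As columns take $Y$ and a sequence that, given $X$, is independent with law $\pi_X$. This is a grid. The first components of its columns form a dense subset of the support of $\kappa_X$, so its box is $\ri K(\kappa_X)\times\{X_2\}$. This contains $X$ by Lemma \ref{lem:convex}(c). The second claim is symmetric.
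\end{proof}

Note that every $X\ll\mu$, and every $Y\ll\nu$, is a member of an attainable pair.

\subsection{Maximal boxes}

\begin{proposition}\label{pro:boxes}
There is a Borel partition of $E$ into products of relatively open convex sets, $p\in\Cc(p)=A(p)\times B(p)$, such that for every random point $P\ll\mu+\nu$:
\begin{enumerate}[label=(\alph*)]
\item there is a grid with box $\Cc(P)$;
\item if the box of a grid almost surely meets $\Cc(P)$, then it lies in $\Cc(P)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: a maximal grid.} Put $m=(\mu+\nu)/2$. Call $(P,\G)$ \emph{centred} if $\G$ is a grid, $P\sim m$ and $P\in\bx\G$. Mixing the two grids of Lemma \ref{lem:star}, for $(X,Y)$ with law in $\Gamma_{bm}$, gives a centred pair.

Let $(U_k)$ be a countable base of $E$, and let $\Phi(F)$ be the sum of $2^{-k}$ over those $k$ for which $U_k$ meets $F$. If $F\subset F'$ and $\Phi(F)=\Phi(F')$, then $\overline F=\overline{F'}$. Take a sequence of centred pairs along which $\E\Phi(\bx\G)$ tends to its supremum, and realise them with the same $P$. By Lemma \ref{lem:exchange}, their union is a centred pair $(P,\G)$ that attains the supremum. Let $\Lambda_p$ be the conditional law of $\G$ given $P=p$.

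\emph{Step 2: the maximal box is a function of the centre.} Let $(P',\mathcal H)$ be centred. Given this pair, draw $\G'$ with law $\Lambda_{P'}$. By Lemma \ref{lem:exchange}, the union of $\G'$ and $\mathcal H$ is centred at $P'$ and its box contains both boxes. By maximality that box has the same closure as $\bx\G'$, so it equals $\bx\G'$. Thus
\[
\bx\mathcal H\subset\bx\G'.
\]
For $(P',\mathcal H)=(P,\G)$ this shows, by symmetry, that two conditionally independent copies of $\bx\G$ given $P$ coincide. Hence $\bx\G=\Cc(P)$ for a Borel map $\Cc=A\times B$. Moreover $\bx\mathcal H\subset\Cc(P')$ for every centred pair.

\emph{Step 3: proof of (a) and (b).} Let $P'$ have density $h$ with respect to $m$. A sample from $\Lambda_{P'}$ is a grid with box $\Cc(P')$, which proves (a).

Let $\mathcal H$ be a grid whose box meets $\Cc(P')$. Replacing it by its union with the grid from (a), we may assume that $P'\in\bx\mathcal H$. Weight the law of $(P',\mathcal H)$ by $1/(1+h(P'))$, weight the law of $(P,\G)$ by $1/(1+h(P))$, and add the two. The sum is the law of a centred pair, and the law of $(P',\mathcal H)$ is absolutely continuous with respect to it. Step 2 gives (b).

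\emph{Step 4: the partition.} If $P',P''\ll m$ and $\Cc(P')$ meets $\Cc(P'')$, then $\Cc(P')=\Cc(P'')$ by (a) and (b). So the set of pairs $(p,p')$ whose boxes meet without being equal is null for every coupling of $m$ with itself. By Theorem \ref{thm:kellerer}, there is a Borel set $\Omega$ of full $m$-measure on which $p\in\Cc(p)$ and any two boxes are equal or disjoint.

By Lusin's theorem we may shrink $\Omega$ to a countable union of compact sets on each of which $\Cc$ is continuous. Then $\mathcal K=\{\Cc(p)\mid p\in\Omega\}$ is a Borel family. The Borel set $\{(p,F)\in E\times\mathcal K\mid p\in F\}$ projects injectively to $E$. By the Lusin--Souslin theorem \cite[Theorem 15.1]{Kec}, it is the graph of a Borel map on a Borel set. This map agrees with $\Cc$ on $\Omega$. We extend it by $\Cc(p)=\{p\}$ at the remaining points.
\end{proof}

\subsection{Attainable pairs}

\begin{theorem}\label{thm:bimart}
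The partition of Proposition \ref{pro:boxes} has the following properties.
\begin{enumerate}[label=(\roman*)]
\item\label{b:grid} If $(X,Y)$ is attainable, there is a grid with box $\Cc(X)$, and a grid with box $\Cc(Y)$, each having $X$ as a row and $Y$ as a column.
\item\label{b:incl} If $(X,Y)$ is attainable, then $A(Y)\subset\overline{A(X)}$ and $B(X)\subset\overline{B(Y)}$.
\item\label{b:diag} If $X\ll\mu$, $Y\ll\nu$ and $\Cc(X)=\Cc(Y)$, then $(X,Y)$ is attainable.
\item\label{b:sat} If $(X',Y')$ is attainable, $X\ll\mu$, $Y\ll\nu$, $\Cc(X)=\Cc(X')$ and $\Cc(Y)=\Cc(Y')$, then $(X,Y)$ is attainable.
\item\label{b:fill} For some $\pi^*\in\Gamma_{bm}$, the closed convex hulls of the supports of the law of $y_1$ under $\pi^*_x$, and of $x_2$ under $(\pi^*)^y$, are almost surely $\overline{A(x)}$ and $\overline{B(y)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{b:grid} Take the union of the first grid of Lemma \ref{lem:star} and a grid with box $\Cc(X)$. By Lemma \ref{lem:exchange} it is a grid whose box contains $\Cc(X)$. By Proposition \ref{pro:boxes}(b) the box equals $\Cc(X)$. The other case is symmetric.

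\ref{b:incl} By \ref{b:grid}, $Y_1\in\overline{A(X)}$ for every attainable pair. Apply this to the pairs $(X,Y^j)$, where $Y^j$ runs over the columns of a grid with box $\Cc(Y)$ and row $X$. We get $A(Y)\subset\overline{A(X)}$. The other inclusion is symmetric.

\ref{b:diag} Apply Lemma \ref{lem:exchange} to a grid with box $\Cc(X)$ and row $X$, and a grid with box $\Cc(Y)$ and column $Y$.

\ref{b:sat} Apply Lemma \ref{lem:exchange} to a grid with box $\Cc(X)$ and row $X$, and a grid with box $\Cc(X')$ and column $Y'$. This shows that $(X,Y')$ is attainable. The symmetric argument replaces $Y'$ by $Y$.

\ref{b:fill} Let $X\sim\mu$, and take a grid with box $\Cc(X)$, row $X$ and columns $Y^j$. Choose $\pi\in\Gamma_{bm}$ with $(X,Y^j)\ll\pi$ for all $j$. Each $Y^j$ lies in the support of $\pi_X$, so the first hull contains $A(X)$. By \ref{b:incl}, it lies in $\overline{A(X)}$ for every bimartingale coupling. The average of $\pi$ and its symmetric counterpart is the required $\pi^*$.
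\end{proof}

\section{Boundaries and the Lebesgue measure}\label{s:boundary}

The following lemma on ordinary martingale couplings will be applied to $\mathrm P_{13}\sigma$ and $\mathrm P_{23}\sigma$.

\begin{lemma}\label{lem:volume}
Let $\mu,\rho\in\mathcal P_1(\R^n)$, let $\tau\in\Gamma(\mu,\rho)$ be a martingale coupling, and put $K_x=K(\tau_x)$. Suppose that every martingale coupling of $\mu,\rho$ is concentrated on $\{(x,z)\mid z\in K_x\}$. Let $Q,F\subset\R^n$ be Borel sets such that $\dim K_x$ is constant on $Q$ and $F\cap\ri K_x=\emptyset$ for all $x\in Q$. Then the measure $H\mapsto\tau(Q\times(H\cap F))$ is singular.
\end{lemma}

\begin{proof}
Suppose not. A countable sum of singular measures is singular. So by Lusin's theorem and inner regularity we may shrink $Q$ and $F$ to compact sets such that:
\begin{itemize}
\item on $Q$, the maps $x\mapsto\tau_x$ and $x\mapsto K_x$ are continuous, and $\tau_x$ has barycentre $x$;
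\item $\lambda(F)>0$, and for some $c>0$ we have $\tau(Q\times H)\ge c\lambda(H)$ for all Borel $H\subset F$.
\end{itemize}
The function $\delta(x,z)=\mathbf 1_Q(x)\min\{1,\dist(z,K_x)\}$ is upper semicontinuous, and continuous on $Q\times\R^n$. For $t\in(0,1)$ and $\varepsilon\ge0$ define the compact set
\[
T_{t,\varepsilon}=\Big\{(1-t)z+tx\;\Big|\;z\in F,\ x,x'\in Q,\ \delta(x',z)\le\varepsilon,\ \int\delta(x',\cdot)\,d\tau_x\le\varepsilon\Big\}.
\]
We shall prove that for small $\varepsilon>0$
\begin{equation}\label{eq:volume}
\lambda(T_{t,\varepsilon})\ge(1-t)^n\big(\lambda(F)-3\varepsilon/c\big).
\end{equation}

\emph{Step 1: duality.} For $\tau'\in\Gamma(\mu,\rho)$ and $h\in C_b(\R^n,\R^n)$ consider
\[
\int\big(\delta(x,z)-\langle h(x),z-x\rangle\big)\,d\tau'(x,z).
\]
This is affine and upper semicontinuous in $\tau'$ on the weakly compact set $\Gamma(\mu,\rho)$, and affine and continuous in $h$. Its infimum over $h$ is $0$ if $\tau'$ is a martingale coupling, and $-\infty$ otherwise. By Sion's minimax theorem there is $h$ for which its supremum over $\tau'$ is less than $\varepsilon^2$.

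Apply the Kantorovich duality \cite[Theorem 5.10(i)]{V} to the non-negative lower semicontinuous cost
\[
1+\norm h_\infty(\norm x+\norm z)-\delta(x,z)+\langle h(x),z-x\rangle.
\]
We obtain continuous functions $f,g$ of at most linear growth such that the affine functions $\ell_x(z)=-f(x)-\langle h(x),z-x\rangle$ satisfy
\begin{equation}\label{eq:dual}
g(z)-\ell_x(z)\ge\delta(x,z)\ge0\ \text{ for all }x,z,\qquad \int\big(g(z)-\ell_x(z)\big)\,d\tau<\varepsilon^2.
\end{equation}
Put $e(x)=\int(g-\ell_x)\,d\tau_x$ and $Q'=\{x\in Q\mid e(x)\le\varepsilon\}$. Then $\mu(Q\setminus Q')\le\varepsilon$, so $Q'\neq\emptyset$ for small $\varepsilon$.

\emph{Step 2: supporting functions.} For $x\in Q'$ let $x^\sharp$ maximise $x'\mapsto\ell_{x'}(x)$ on $Q$, and put $L_x=\ell_{x^\sharp}$. Since $\tau_x$ has barycentre $x$ and $L_x(x)\ge\ell_x(x)$,
\begin{equation}\label{eq:sharp}
\int\delta(x^\sharp,\cdot)\,d\tau_x\le\int(g-L_x)\,d\tau_x\le e(x)\le\varepsilon.
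\end{equation}
The convex function $\psi=\sup_{x\in Q'}L_x$ satisfies $\psi\le g$ and
\[
\int_{Q'\times\R^n}(g-\psi)(z)\,d\tau\le\int_{Q'}e\,d\mu<\varepsilon^2.
\]
Hence $\tau(Q\times\{g-\psi\ge\varepsilon\})\le2\varepsilon$, and so $\lambda(F\cap\{g-\psi\ge\varepsilon\})\le2\varepsilon/c$. The set $\{g-\psi<\varepsilon\}$ is the union of the open sets $\{g-L_x<\varepsilon\}$. We can therefore choose $x_1,\dots,x_N\in Q'$, with distinct functions $L_{x_i}$, such that
\[
F'=F\cap\bigcup_{i\le N}\{g-L_{x_i}<\varepsilon\}\quad\text{satisfies}\quad\lambda(F')\ge\lambda(F)-3\varepsilon/c.
\]

\emph{Step 3: contraction.} The convex polyhedra $\Pi_i=\{L_{x_i}=\max_jL_{x_j}\}$ cover $\R^n$ and overlap in null sets. By the choice of $x_i^\sharp$ we have $x_i\in\Pi_i$. Thus
\[
(1-t)(F'\cap\Pi_i)+tx_i\subset\Pi_i,
\]
and the union of these sets has measure $(1-t)^n\lambda(F')$. If $z\in F'\cap\Pi_i$, then $\delta(x_i^\sharp,z)\le g(z)-L_{x_i}(z)<\varepsilon$ by \eqref{eq:dual}. Together with \eqref{eq:sharp}, this shows that the union lies in $T_{t,\varepsilon}$. This proves \eqref{eq:volume}.

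\emph{Step 4: conclusion.} By compactness $\bigcap_{\varepsilon>0}T_{t,\varepsilon}=T_{t,0}$, so $\lambda(T_{t,0})\ge(1-t)^n\lambda(F)$. Let $z,x,x'$ be as in the definition of $T_{t,0}$. Then $z\in K_{x'}$ and $K_x\subset K_{x'}$. The dimensions agree, so $x\in\ri K_{x'}$ by Lemma \ref{lem:convex}(c),(d). Hence $(1-t)z+tx\in\ri K_{x'}$, and this point is not in $F$. Therefore
\[
T_{t,0}\subset\{p\mid 0<\dist(p,F)\le t\operatorname{diam}(F\cup Q)\}.
\]
The measure of the right side tends to zero with $t$. This contradicts $\lambda(F)>0$.
\end{proof}

\section{Description of optimal plans}\label{s:descr}

\subsection{Construction of the cells}\label{s:cells}

We return to $\mu,\nu\in\mathcal P_2(\R^n)$ and apply Section \ref{s:partition} to $\iota_\#\mu$ and $\iota_\#\nu$. We call random points of $\R^n$ an attainable pair, or a grid, if their images under $\iota$ are one. By Proposition \ref{pro:lift}, $(X,Y)$ is attainable if and only if its law is absolutely continuous with respect to an optimal coupling.

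For a grid with rows $X^i$ and columns $Y^j$, all the points $(a(Y^j),b(X^i))$ lie in $M$. By Lemma \ref{lem:product} its box lies in $M$. Thus $\Cc(p)\subset M$ for $\iota_\#(\mu+\nu)$-almost every $p$. We split the remaining boxes into singletons, which changes $\Cc$ only on a Borel null set.

Write $\Cc(\iota x)=A_x\times B_x$ and define
\[
S(x)=s(\Cc(\iota x))=A_x+B_x.
\]
By Lemma \ref{lem:product} this is a cell. Since $s\colon M\to\R^n$ is a bijection, the cells form a Borel partition of $\R^n$. We have $\iota(p+q)=(p,q)$ on $\overline{A_x}\times\overline{B_x}$, and
\begin{equation}\label{eq:slices}
I(x)=A_x+b(x),\qquad J(x)=a(x)+B_x.
\end{equation}
For $x,y$ in the same cell $S$,
\begin{equation}\label{eq:proj}
a(y)-a(x)=P_{V(S)_1}(y-x),\qquad b(y)-b(x)=P_{V(S)_2}(y-x).
\end{equation}
In particular $Du=a-b$ is isometric on $S$, so $S$ lies in a leaf.

\subsection{Proof of Theorem \ref{thm:main}}

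\begin{proof}[Proof of \ref{m:char} and \ref{m:fill}]
Under an optimal plan $z=a(y)+b(x)$, and Theorem \ref{thm:bimart}\ref{b:incl} gives
\begin{equation}\label{eq:incl}
a(y)\in A_y\subset\overline{A_x},\qquad b(x)\in B_x\subset\overline{B_y}.
\end{equation}
So $z\in\overline{I(x)}\cap\overline{J(y)}$ by \eqref{eq:slices}. Conversely, this inclusion gives $b(z)=b(x)$ and $a(z)=a(y)$, which is \eqref{eq:contact}. For \ref{m:fill} take the plan that corresponds to the coupling of Theorem \ref{thm:bimart}\ref{b:fill}.
\end{proof}

\begin{proof}[Proof of \ref{m:index}]
By \eqref{eq:incl}, both terms in
\[
\ind S(x)-\ind S(y)=(\dim A_x-\dim A_y)+(\dim B_y-\dim B_x)
\]
are non-negative. If both vanish, then $a(y)\in A_x$ and $b(x)\in B_y$ by Lemma \ref{lem:convex}(d). So $z\in I(x)\cap J(y)$. The two cells meet and therefore coincide. The formula for $z$ follows from \eqref{eq:proj}.
\end{proof}

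\begin{proof}[Proof of \ref{m:sing}]
Let $\sigma$ be optimal. If $S(x)\ne S(y)$, then $z\notin I(x)$ or $z\notin J(y)$. By symmetry it suffices to show that the restriction of $\sigma$ to $\{z\notin I(x)\}$ has singular third marginal. For this we may replace $\sigma$ by $(\sigma+\sigma^*)/2$. Then $\tau=\mathrm P_{13}\sigma$ satisfies $K(\tau_x)=\overline{I(x)}$ for $\mu$-almost every $x$.

Put $\rho=\mathrm P_3\sigma$. Any martingale coupling of $\mu,\rho$ can be glued with $\mathrm P_{23}\sigma$ along $\rho$. The result lies in $\Sigma(\mu,\nu)$. It is optimal, because the cost of a plan with third marginal $\rho$ equals
\[
\int\norm z^2\,d\rho-\frac12\int\norm x^2\,d(\mu+\nu).
\]
By \ref{m:char}, the coupling is concentrated on $\{z\in\overline{I(x)}\}$. So $\tau$ satisfies the hypothesis of Lemma \ref{lem:volume}.

We claim that the Borel set
\[
\big\{\big((x,y,z),x'\big)\;\big|\;z\notin I(x),\ z\in I(x'),\ \dim I(x)=\dim I(x')\big\}
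\]
is null for every coupling of $\sigma$ and $\mu$. Otherwise, conditioning gives $(X,Y,Z)\ll\sigma$ and $X'\ll\mu$ that lie in it almost surely. The pair $(X,Y)$ is a grid with box $\{\iota Z\}\subset\Cc(\iota X')$. Take a grid with box $\Cc(\iota X')$ and columns $Y^j$. By Lemma \ref{lem:exchange}, every $(X,Y^j)$ is attainable. Hence $a(Y^j)\in\overline{A_X}$ for all $j$, and $A_{X'}\subset\overline{A_X}$. The dimensions agree, so $a(Z)\in A_{X'}\subset A_X$. As $b(Z)=b(X)$, we get $Z\in I(X)$, a contradiction.

Theorem \ref{thm:kellerer} now provides a $\sigma$-null set $N_1$ of triples and a $\mu$-null set $N_2$ of points $x'$ outside which this configuration never occurs. Enlarge $N_2$ so that $K(\tau_x)=\overline{I(x)}$ off $N_2$. Fix $k$, let $Q=\{x\notin N_2\mid\dim I(x)=k\}$, and let $\sigma_k$ be the restriction of $\sigma$ to
\[
\{x\in Q,\ z\notin I(x)\}\setminus N_1.
\]
The measure $\sigma_k$ is concentrated on a countable union of compact subsets of this set. The projection $F$ of that union to the third coordinate is Borel, and it misses $I(x')$ for every $x'\in Q$. By Lemma \ref{lem:volume}, $\mathrm P_3\sigma_k$ is singular. Summing over $k$ proves the first assertion.

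Under any optimal plan, $\Delta$ is the integral of $\ind S(x)-\ind S(y)$. By \ref{m:index} this function vanishes on $D$ and lies between $1$ and $2n$ almost everywhere off $D$. Hence
\[
\sigma(D^c\times\R^n)\le\Delta\le2n\,\sigma_0(D^c\times\R^n)\le2n\,(\mathrm P_3\sigma_0)^{\mathrm s}(\R^n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of \ref{m:finest} and of independence of $u$]
For a grid $\G$ with rows $X^i$ and columns $Y^j$, put $Z^{ij}=\zeta(X^i,Y^j)$. Then
\begin{equation}\label{eq:intrinsic}
s(\bx\G)=\ri\conv\{Z^{ij}\mid i,j\ge1\}.
\end{equation}
Let $P\sim\mu$ or $P\sim\nu$. By Theorem \ref{thm:bimart}\ref{b:grid}, choose $\G$ with box $\Cc(\iota P)$ and with $P$ as a row or a column. If $T$ is as in \ref{m:finest}, then $Z^{ij}\in T(X^i)=T(Y^j)$ for all $i,j$. All these sets equal $T(P)$, so $S(P)\subset T(P)$.

Let $u'$ be another optimal potential, and mark the corresponding objects by primes. The optimal plans are the same, so $\G$ is also a grid for $u'$, and $Z^{ij}=\zeta'(X^i,Y^j)$. Its box for $u'$ lies in $M'$. By \eqref{eq:intrinsic} the image of this box under $s$ is $S(P)$, which contains $P$. So the box contains $\iota'P$, and it lies in $\Cc'(\iota'P)$ by Proposition \ref{pro:boxes}(b). Thus $S(P)\subset S'(P)$.

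For either potential, the tangent spaces of the two factors of the box are spanned by the differences $Z^{ij}-Z^{il}$ and $Z^{ij}-Z^{kj}$, respectively. Hence also $V(S(P))_r\subset V(S'(P))_r$ for $r=1,2$. By symmetry all these inclusions are equalities.
\end{proof}

\subsection{Proof of Theorem \ref{thm:decomp}}

\begin{proof}
Clearly (c) implies (b), and (b) implies (a). By \eqref{eq:bound}, (a) implies (c), and (a) holds if some optimal third marginal is absolutely continuous. Assume these conditions.

(i) Disintegrate an optimal coupling as $\pi=\int\pi_S\,d\theta(S)$ with respect to the map $(x,y)\mapsto S(x)$, which $\pi$-almost everywhere equals $S(y)$. By uniqueness of disintegration, $\pi_S\in\Gamma(\mu_S,\nu_S)$. By Proposition \ref{pro:lift} and \eqref{eq:proj}, a coupling concentrated on $D$ is optimal if and only if
\[
\int g(x)P_{V(S(x))_1}(y-x)\,d\pi=0=\int g(y)P_{V(S(y))_2}(y-x)\,d\pi
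\]
for all bounded Borel $g$. Take for $g$ the product of a bounded Borel function of the cell and an indicator from a countable generating algebra of $\R^n$. It follows that $\pi_S$ is a bimartingale coupling for $\theta$-almost every $S$. Conversely, any mixture of such couplings satisfies both identities. On $S\times S$ the third coordinate of $R_S$ is $\zeta$, and (i) follows.

(ii) Let $\pi^*_S$ be the conditional couplings of $\sigma^*$, and let $(X,Y,Z)\sim(R_S)_\#\pi^*_S$. Computing $\E ZZ^*$ from each of the two martingale conditions gives
\[
C_S=\E(Z-X)(Z-X)^*-\E(Z-Y)(Z-Y)^*.
\]
Both terms are positive semi-definite. By Theorem \ref{thm:main}\ref{m:fill}, for $\theta$-almost every $S$ their ranges are exactly $V(S)_1$ and $V(S)_2$, which are orthogonal. This identifies the eigenspaces and gives
\[
\norm{C_S}_1=\E\big(\norm{Z-X}^2+\norm{Z-Y}^2\big).
\]
Integration with respect to $\theta$ yields the formula for $\mathcal J(\mu,\nu)$.

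(iii) By Theorem \ref{thm:bimart}\ref{b:diag}, the measure $\int\mu_S\otimes\nu_S\,d\theta(S)$ equals $h\pi$ for some optimal coupling $\pi$ and some density $h$. By uniqueness of disintegration, $\mu_S\otimes\nu_S=h\pi_S$ for $\theta$-almost every $S$.
\end{proof}

\section{Polar sets and transport between cells}\label{s:polar}

\subsection{Proof of Theorem \ref{thm:polar}}

\begin{proof}[Proof of (i) and (ii)]
Necessity in (i) is clear. For sufficiency we treat separately the restrictions of $\gamma$ to $D$ and to $D^c$, normalised when they are non-zero. The first is the law of an attainable pair by Theorem \ref{thm:bimart}\ref{b:diag}.

Let $(X,Y)$ have the second as its law, and let $\gamma^\flat\ll\pi^\flat$. Draw $(X',Y')$ from the conditional law of $\pi$ given that the pair of cells equals $(S(X),S(Y))$. Then $(X',Y')\ll\pi$, $S(X')=S(X)$ and $S(Y')=S(Y)$. By Theorem \ref{thm:bimart}\ref{b:sat}, $(X,Y)$ is attainable.

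Trivial sets are polar. If a Borel set $N\subset D$ is not trivial, then some coupling of $\mu,\nu$ charges it, by Theorem \ref{thm:kellerer}. The restriction $\gamma$ of this coupling to $N$ has $\gamma^\flat=0$, so $N$ is not polar. Finally, if $\Delta=0$, then $D^c$ is polar, and (ii) follows.
\end{proof}

\begin{proof}[Proof of (iii)]
Choose Borel maps $e_1,e_2\colon\R^n\to\R^n$ such that, whenever $\dim S(x)=1$, each endpoint of $S(x)$ is $e_1(x)$ or $e_2(x)$. This is possible by the Lusin--Novikov theorem \cite[Theorem 18.10]{Kec}. Let $(W_k)$ enumerate the following sets of pairs $(x,y)$, where $T$ runs over the cells of dimension at least two and $i,j\in\{1,2\}$:
\begin{enumerate}[label=(\arabic*)]
\item $\{y\in T\}$ and $\{e_i(x)\in S(y)\}$;
\item $\{x\in T\}$ and $\{e_i(y)\in S(x)\}$;
\item $\{e_i(x)=\zeta(x,y)=e_j(y)\}$.
\end{enumerate}
Every optimal coupling is concentrated on $D\cup\bigcup_kW_k$. Indeed, $\zeta(x,y)$ lies in the closures of both cells. If the cells are distinct and have dimension at most one, this point is an endpoint of one of them, and it either belongs to the other or is an endpoint of the other.

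Each $W=W_k$ has the following property.
\begin{quote}
$(*)$ If $(X,Y')$ and $(X',Y)$ are attainable, and all three pairs $(X,Y')$, $(X',Y)$, $(X,Y)$ lie in $W$, then $(X,Y)$ is attainable.
\end{quote}
In case (1) we have $S(Y)=S(Y')$, and in case (2) we have $S(X)=S(X')$, so Theorem \ref{thm:bimart}\ref{b:sat} applies. In case (3),
\[
\zeta(X,Y')=e_i(X)=e_j(Y)=\zeta(X',Y).
\]
So the grids $(X,Y')$ and $(X',Y)$ have the same one-point box, and Lemma \ref{lem:exchange} applies.

For an optimal coupling $\pi$ put
\begin{align*}
F_k(\pi)&=\big\{x\mid\pi_x(\{y\mid(x,y)\in W_k\})>0\big\},\\
G_k(\pi)&=\big\{y\mid\pi^y(\{x\mid(x,y)\in W_k\})>0\big\}.
\end{align*}
For a countable mixture with positive weights, these sets are, up to null sets, the unions of the corresponding sets of its members. Hence one optimal coupling $\hat\pi$ maximises all the numbers $\mu(F_k(\pi))$ and $\nu(G_k(\pi))$ at once. Write $F_k,G_k$ for its sets. By maximality, $F_k(\pi)\subset F_k$ and $G_k(\pi)\subset G_k$ up to null sets, for every optimal $\pi$. So every optimal coupling is concentrated on
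\begin{equation}\label{eq:xi}
\Xi=D\cup\bigcup_k\big(W_k\cap(F_k\times G_k)\big).
\end{equation}
If $N\cap\Xi$ is trivial, then $N$ is therefore polar.

Suppose that $N\cap\Xi$ is not trivial. By (i) we may assume that $N\cap W_k\cap(F_k\times G_k)$ is not trivial for some $k$. Theorem \ref{thm:kellerer} gives a random pair $(X,Y)$ in this set with $X\ll\mu$ and $Y\ll\nu$. Draw $Y'$ from $\hat\pi_X$ conditioned on $(X,Y')\in W_k$, and $X'$ from $\hat\pi^Y$ conditioned on $(X',Y)\in W_k$. Both new pairs have laws absolutely continuous with respect to $\hat\pi$. By $(*)$, $(X,Y)$ is attainable, so $N$ is not polar.
\end{proof}

\subsection{Examples}

The first example adapts \cite[Example 5.4]{C}.

\begin{example}\label{ex:sharp}
Let $T$ and $W$ be independent and uniform on $[1,2]^n$ and $[-1,1]^n$. Independently of them, let $(X,Y,Z)$ be chosen uniformly among
\[
(T,-T,0),\qquad(T,\,2T+W,\,2T+W),\qquad(W-2T,\,-T,\,W-2T).
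\]
The laws $\mu,\nu$ of $X,Y$ are absolutely continuous, and the law $\sigma_0$ of the triple lies in $\Sigma(\mu,\nu)$. For $u(x)=\frac12\sum_ix_i|x_i|$ we have $a(x)=\max(x,0)$ and $b(x)=\min(x,0)$, coordinatewise. Each triple satisfies $\iota(z)=(a(y),b(x))$, so $\sigma_0$ and $u$ are optimal.

By Theorem \ref{thm:main}\ref{m:char}, the slices $I(T)$ and $J(-T)$ are $n$-dimensional. Hence $\ind S(T)=n$ and $\ind S(-T)=-n$. In the last two alternatives $Z$ has a density, so $S(X)=S(Y)$ there by Theorem \ref{thm:main}\ref{m:sing}. Thus $\Delta=2n/3$, while $(\mathrm P_3\sigma_0)^{\mathrm s}=\frac13\delta_0$. The second inequality in \eqref{eq:bound} is an equality.
\end{example}

\begin{example}\label{ex:cc}
We construct absolutely continuous measures on $\R^2$ that are in convex-concave order and have $\Delta>0$. Take Example \ref{ex:sharp} with $n=1$, and an independent $U$ uniform on $[0,1]$. Put
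\[
\hat X=(a(X)+U,\ b(X)-U),\qquad\hat Y=(a(Y)+U,\ b(Y)-U).
\]
These are bi-Lipschitz images of $(X,U)$ and $(Y,U)$, so their laws $\hat\mu,\hat\nu$ are absolutely continuous. The pair is a bimartingale coupling with respect to the coordinate axes. The optimal plans for $\hat\mu,\hat\nu$ are therefore the bimartingale couplings completed by $\hat z=(\hat y_1,\hat x_2)$.

Applying $s$ to all three points maps such a plan to an element of $\Sigma(\mu,\nu)$ with the same cost. The plan given by $(\hat X,\hat Y)$ is mapped to $\sigma_0$, so all the images are optimal. Hence, under every optimal plan, $b(s\hat z)=b(s\hat x)$, and in particular $s\hat z\ge0$ whenever $s\hat x>0$. By Theorem \ref{thm:main}\ref{m:fill}, for almost every such $\hat x$ the relatively open set $I(\hat x)$ lies in $\{s\ge0\}$, and therefore in $\{s>0\}$.

For the plan given by $(\hat X,\hat Y)$ we have $s\hat x>0=s\hat z$ with probability $1/3$. On this event $\hat z\notin I(\hat x)$, so $\Delta\ge1/3$ by Theorem \ref{thm:main}\ref{m:index}. By \eqref{eq:bound}, no optimal plan for $\hat\mu,\hat\nu$ has absolutely continuous third marginal.
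\end{example}

\end{document}
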